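# Efficient Portfolio Selection in a Large and Changing Market

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimated mean-variance portfolios can approach the optimal Sharpe ratio in a large factor market when the same assets, with the same betas, are observed for a long time. Real assets are delisted and their betas move. We determine how much efficiency survives.

Consider about $N$ assets priced exactly by a fixed number $K\ge2$ of strong latent factors. The factors are i.i.d. over time and independent of the betas and the idiosyncratic shocks. Listings are exogenous, and enough assets survive any $\tau\ge20K$ consecutive months. Apart from a common rescaling, the betas receive each month weakly cross-correlated shocks of variance $\delta\le1$ and an arbitrary drift of size $\eta\le1$. Under moment and anti-concentration conditions, we prove that with $T$ months of data the minimax loss of Sharpe ratio, in probability, is of order

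$$\frac1T+\frac1N+\frac1{\tau\sqrt N}+\sqrt{\frac\delta N}+\eta^{2/3}.$$

Given these parameters, the rate is attained by chaining short-window subspace portfolios. In particular, when $\eta=0$, efficiency is attainable even if every asset has a bounded life and its betas change by a constant amount each month.

**Keywords:** Approximate factor model, mean-variance analysis, minimax rate, Sharpe ratio, time-varying loadings, unbalanced panel. (*JEL* C38, G11)

## 1 Introduction

The portfolio of Markowitz (1952) depends on moments that take a long time to learn. DeMiguel, Garlappi and Uppal (2009) calculated that, with only 25 assets, its sample version needs about 3000 months of data to beat equal weights. Chen and Yuan (2016) replied that a factor structure removes the dependence on the number of assets. They restricted investment to a few principal components and showed that the squared Sharpe ratio of the resulting subspace portfolio is within $O_p(T^{-1/2}+N^{-1/2})$ of the optimum.

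This reply still needs a long window over which the assets and their betas stay fixed. Individual securities do not offer one. The median U.S. stock is listed for about seven and a half years (Bessembinder, 2018), and betas change while a stock is listed (Blume, 1975). If the usable window is bounded, the estimation error does not vanish, and the feasibility of the efficient portfolio is again in question.

We show that in a large market the usable window can be far longer than the life of any asset or the memory of any beta. We maintain $K$ funds. Every few months they are replaced by portfolios of currently listed assets that replicate their recent returns. Mean-variance analysis is then applied to the track record of the funds. Each replacement disturbs their factor exposures, but the disturbances are diversified across assets and nearly centered, so they accumulate slowly.

More specifically, under exact pricing and the conditions of Section 3, the market offers an effective estimation window of

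$$n_*=\min\left\{T,\ N,\ \tau\sqrt N,\ \sqrt{N/\delta},\ \eta^{-2/3}\right\} \tag{1}$$

months. Here $\tau$ measures the lifetime of the assets, $\delta$ the idiosyncratic change in their betas, and $\eta$ the remaining drift. If $\tau\ge20K$, our rule tuned to this window loses $O_p(1/n_*)$ of Sharpe ratio. If $K\ge2$, no rule does better in the worst case. In contrast, every rule that discards the delisted assets can lose order $1/\tau$, however large $N$ and $T$ are.

Earlier work on unstable factor models mostly relies on something that stays fixed. Full-sample principal components tolerate limited fluctuations of the loadings around a fixed matrix (Stock and Watson, 2002; Bates, Plagborg-Møller, Stock and Watson, 2013; Mikkelsen, Hillebrand and Urga, 2019). Local principal components need loadings that are nearly constant over a growing window (Su and Wang, 2017), and they leave a time-varying rotation undetermined (Cheung, 2024). Kelly, Pruitt and Su (2019) tie the loadings to observed characteristics. Xiong and Pelger (2023) allow missing data when pairs of assets share many periods. Short-panel methods (Fortin, Gagliardini and Scaillet, 2023; Lei and Ross, 2023) keep the number of periods fixed, which precludes learning the risk premia.

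The idea of aligning overlapping low-rank estimates is not ours. It appears in matrix completion (Bishop and Yu, 2014), and the closest analysis is that of Zheng and Tang (2024). They treat a fixed matrix, and in the homogeneous case their bound allows a number of links of the order of the square root of the overlap. Here the loadings move, the overlap may be bounded, and the number of links may be any $o(N)$. Our lower bounds adapt the slow-rotation argument of statistical mechanics (Mermin and Wagner, 1966; Fröhlich and Pfister, 1981), which Abbe, Massoulié, Montanari, Sly and Srivastava (2018) used for group synchronization. To our knowledge, the terms $\tau\sqrt N$ and $\sqrt{N/\delta}$ in (1), and their optimality, are new.

Section 2 describes the rule and Section 3 states its properties. Section 4 gives examples and Section 5 concludes. The proofs are in the appendices.

## 2 Chained Subspace Mean-Variance Analysis

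Let $S_t$ be the set of assets listed in month $t=1,\ldots,T+1$. These sets are finite, nonrandom and known. The excess returns of the listed assets are

$$\mathbf r_t=B_t\mathbf f_t+\boldsymbol\epsilon_t,$$

where $B_t$ has rows $\boldsymbol\beta_{it}^\top$, $i\in S_t$. The $K$ factors have mean $\boldsymbol\mu$ and, as a normalization, covariance $I$. Only returns are observed. There are no pricing errors. Chen and Yuan (2016) allow bounded pricing errors in their statement, but their proof also sets them to zero.

A portfolio rule is a measurable map from $\mathbf r_1,\ldots,\mathbf r_T$ to weights $\mathbf w$ on $S_{T+1}$. Given the current loadings and idiosyncratic covariance, $\mathbf r_{T+1}$ has mean $E=B_{T+1}\boldsymbol\mu$ and covariance $\Sigma=B_{T+1}B_{T+1}^\top+\Sigma_{\varepsilon,T+1}$. In terms of its exposure $\mathbf x=B_{T+1}^\top\mathbf w$, a portfolio has Sharpe ratio

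$$s(\mathbf w)=\frac{\mathbf x^\top\boldsymbol\mu}{(\|\mathbf x\|^2+\mathbf w^\top\Sigma_{\varepsilon,T+1}\mathbf w)^{1/2}}, \tag{2}$$

with $s(\mathbf 0)=0$. Thus $|s(\mathbf w)|\le\|\boldsymbol\mu\|$. The benchmark is the infeasible portfolio $\mathbf w_{\rm mv}=\Sigma^{-1}E$, and the loss is

$$\ell(\mathbf w)=s(\mathbf w_{\rm mv})-s(\mathbf w).$$

The usual practice is to estimate moments from the histories of the assets that can be bought today. To see its cost, consider the *cohort market*. For $k=0,1,\ldots$, a cohort of $N$ assets is listed in months $(k-1)\tau+1,\ldots,(k+1)\tau$. Each asset has a constant loading drawn from $\mathcal N(\mathbf 0,I)$. The factors are $\mathcal N(\mathbf e_1,I)$, where $\mathbf e_1$ is the first coordinate vector. The idiosyncratic shocks are standard normal, and all these variables are independent.

**Theorem 1.** *Let $K\ge2$. There are constants $c,C>0$, depending only on $K$, with the following property. In the cohort market with $N\ge C\tau$ and any $T$, every rule $\widehat{\mathbf w}$ that uses only the returns of the assets in $S_{T+1}$ satisfies*

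$$\mathbb P\{\ell(\widehat{\mathbf w})\ge c/\tau\}\ge1/4.$$

This covers the sample, shrinkage and principal component portfolios fitted to the investable assets. To do better, we must transfer information from assets that no longer exist.

Choose integers $h$ and $J\ge4$ with $Jh\le T$. Divide the last $Jh$ observed months into consecutive blocks $I_1,\ldots,I_J$ of length $h$, and put $I_{J+1}=\{T+1\}$. Let $t_j$ be the first month of $I_j$.

**Step 1 (Local subspaces).** For $j=3,\ldots,J$, take the assets listed throughout $I_{j-2}\cup\cdots\cup I_{j+1}$. Let $R_1$ and $R_2$ be their return matrices over $I_{j-2}$ and $I_{j-1}$, with one column per month. Let $V$ hold the $K$ leading left singular vectors of $R_1^\top R_2$. Define $\mathcal P_j$ as the column space of $R_1V$, with zero weight on all other assets.

**Step 2 (Chaining).** Let $W_3$ be a matrix whose columns form an orthogonal basis of $\mathcal P_3$, each of length $N^{-1/2}$. For $j=4,\ldots,J$, let $W_j$ minimize

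$$\sum_{t\in I_j}\|W_{j-1}^\top\mathbf r_t-W^\top\mathbf r_t\|^2$$

over matrices $W$ whose $K$ columns lie in $\mathcal P_j$.

**Step 3 (Mean-variance analysis).** For $t\in I_j$, $4\le j\le J$, record $\mathbf y_t=W_{j-1}^\top\mathbf r_t/\|W_{j-1}\|$, where $\|\cdot\|$ is the spectral norm. Hold

$$\widehat{\mathbf w}=W_J\Big(\sum_t\mathbf y_t\mathbf y_t^\top\Big)^{-1}\sum_t\mathbf y_t.$$

If a step is degenerate, hold $\mathbf 0$.

Step 1 uses only inner products between different months. As in classical factor analysis, this removes the idiosyncratic variances even when $h$ is bounded. Step 3 is the regression form of the sample mean-variance portfolio (Britten-Jones, 1999). Thus $\widehat{\mathbf w}$ is a subspace portfolio in the sense of Chen and Yuan (2016), whose subspace comes from a short window and whose moments come from a long one.

## 3 Econometric Properties

Let $\mathcal H_1\subset\mathcal H_{3/2}\subset\mathcal H_2\subset\cdots\subset\mathcal H_{T+3/2}=:\mathcal H$ be $\sigma$-fields such that $B_t$ is $\mathcal H_t$-measurable and $\boldsymbol\epsilon_t$ is $\mathcal H_{t+1/2}$-measurable. Fix $K$ and a constant $C_0$. Let $\tau\in\{1,2,\ldots,\infty\}$ and $\delta,\eta\in[0,1]$.

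**Assumption A (Factors)** The $\mathbf f_t$ are i.i.d. with covariance $I$, and the sequence is independent of $\mathcal H$. Moreover, $\|\boldsymbol\mu\|\ge1/C_0$, $\mathbb E\|\mathbf f_t\|^4\le C_0$, and $\mathbb P\{|\mathbf u^\top\mathbf f_t|\le x\}\le C_0x$ for all unit vectors $\mathbf u$ and all $x>0$.

**Assumption B (Listings and Loadings)** We have $|S_t|\le C_0N$ and $\mathbb E\|B_t\|_{\rm F}^2\le C_0N$. For each interval $\mathcal I$ of at most $\tau$ months and each $t\in\mathcal I$, the eigenvalues of

$$\frac1N\sum_{i\in\cap_{u\in\mathcal I}S_u}\boldsymbol\beta_{it}\boldsymbol\beta_{it}^\top$$

lie in $[1/C_0,C_0]$ with probability at least $1-C_0/N$.

**Assumption C (Idiosyncratic Risks)** We have $\mathbb E(\boldsymbol\epsilon_t|\mathcal H_t)=\mathbf 0$, and the eigenvalues of $\Sigma_{\varepsilon,t}=\mathrm{Var}(\boldsymbol\epsilon_t|\mathcal H_t)$ lie in $[1/C_0,C_0]$.

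**Assumption D (Changing Betas)** For the assets in $S_t\cap S_{t+1}$,

$$B_{t+1}=\rho_tB_t+\Lambda_t+\Delta_t.$$

The scalar $\rho_t$ is nonrandom with $|\log\rho_t|\le\delta$. The drift $\Lambda_t$ is $\mathcal H_{t+1/2}$-measurable with $\|\Lambda_t\|_{\rm F}^2\le C_0N\eta^2$. Given $\mathcal H_{t+1/2}$, the vector $\mathrm{vec}\,\Delta_t$ has mean zero and covariance at most $C_0\delta I$.

Write $\mathcal M$ for the class of markets satisfying Assumptions A–D. The shocks $\boldsymbol\epsilon_t$ and $\Delta_t$ need only two moments, and may be heteroskedastic and cross-correlated. The $\rho_t$ need not be known. New assets may enter with any loadings compatible with Assumption B.

To see where (1) comes from, suppose the betas are constant. The funds are diversified, so a regression over $h$ months changes their exposures by about $(Nh)^{-1/2}$. If these errors are centered, their total variance over $n$ months is about $n/(Nh^2)$. The sampling variance in Step 3 is about $1/n$. The two balance at $n=h\sqrt N$, and $h$ can be of order $\tau$.

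The next result makes the first part of this heuristic precise. Put $g(s,t)=\prod_{s\le u<t}\rho_u$, and let

$$\Gamma_j=W_j^\top B_{t_{j+1}}/g(t_4,t_{j+1})$$

be the exposures of the funds, net of the common rescaling.

**Proposition 1.** *Suppose that Assumptions A–D hold, $5K\le h\le\tau/4$ and $\delta h\le5K$. Then*

$$\mathbb E\min\Big\{1,\max_{3\le j\le J}\|\Gamma_3^{-1}\Gamma_j-I\|\Big\}\le C\left[\Big\{\frac JN\Big(\frac1h+\delta h\Big)\Big\}^{1/2}+\frac JN+Jh\eta\right],$$

*where $C$ depends only on $K$ and $C_0$. The minimum is read as one when it is undefined.*

For a window $n\le T$, let $\widehat{\mathbf w}_n$ be the chained rule with

$$h=\max\{5K,\lfloor n/(4\sqrt N)\rfloor\},\qquad J=\lfloor n/h\rfloor, \tag{3}$$

and put $\widehat{\mathbf w}_n=\mathbf 0$ if $J<4$. The next two theorems are our main results.

**Theorem 2.** *Suppose that Assumptions A–D hold with $\tau\ge20K$. For every $1\le n\le n_*$ and $x>0$,*

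$$\mathbb P\{\ell(\widehat{\mathbf w}_n)>x/n\}\le Cx^{-1/8},$$

*where $C$ depends only on $K$ and $C_0$. In particular, uniformly over $\mathcal M$,*

$$s(\widehat{\mathbf w}_{n_*})=s(\mathbf w_{\rm mv})-O_p\Big(\frac1T+\frac1N+\frac1{\tau\sqrt N}+\sqrt{\frac\delta N}+\eta^{2/3}\Big).$$

**Theorem 3.** *Let $K\ge2$, and let $C_0$ and $N$ exceed constants depending only on $K$. There is an absolute constant $c>0$ such that, for all $T$, $\tau$, $\delta$ and $\eta$,*

$$\inf_{\widehat{\mathbf w}}\sup_{\mathbb P\in\mathcal M}\mathbb P\{\ell(\widehat{\mathbf w})\ge c/n_*\}\ge1/4,$$

*where the infimum is over all portfolio rules.*

Under the conditions of both theorems, efficiency is therefore attainable uniformly over $\mathcal M$ if and only if $T\to\infty$, $N\to\infty$ and $\eta\to0$. Neither $\tau\to\infty$ nor $\delta\to0$ is needed. When $\eta=0$, the choice $n=\min\{T,\sqrt N\}$ requires no knowledge of $\tau$ or $\delta$ and gives a loss of $O_p(T^{-1}+N^{-1/2})$.

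The number of factors can be estimated from the first two blocks.

**Corollary 4.** *Suppose that Assumptions A–D hold, $K\le k_{\max}$ for a known constant $k_{\max}$, and $\tau\ge20k_{\max}$. Use $k_{\max}$ in place of $K$ in (3). In Steps 1–3, replace $K$ by the number of singular values of $R_1^\top R_2/(Nh)$, for $j=3$, that exceed $n^{-1/4}$. As $n\to\infty$ with $n\le n_*$, the resulting rule has loss $O_p(1/n)$.*

The same arguments give the exact horizon over which the factors themselves can be recovered.

**Corollary 5.** *Fix $\delta\in(0,1]$ and $\tau\ge20K$. Let $\eta=0$, let the $\rho_t$ be known, and let $N,T\to\infty$. If $T/N\to0$, there are estimates $\widehat{\mathbf f}_t\in\mathbb R^K$ such that, uniformly over $\mathcal M$,*

$$\min_{H\in\mathbb R^{K\times K}}\frac1T\sum_{t=1}^T\|\mathbf f_t-H\widehat{\mathbf f}_t\|^2\to_p0.$$

*If $K\ge3$, $C_0$ is large enough and $T/N$ is bounded away from zero, no estimates have this property.*

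## 4 Illustrations

### 4.1 Short-Lived Assets

Take the cohort market with $K\ge2$ and a fixed $\tau\ge20K$. Let $N\to\infty$ with $T\ge\tau\sqrt N$. Rules based on the surviving assets lose at least order $1/\tau$, whereas the chained rule loses $O_p(1/(\tau\sqrt N))$. Appendix D shows that this cannot be improved, even by an investor who knows the law of the market. The delisted assets thus lengthen the effective window by a factor of exact order $\sqrt N$.

### 4.2 Moving Betas

Suppose that the loadings follow independent, stationary, standard Gaussian autoregressions with a fixed coefficient $e^{-\delta}$, $0<\delta\le1$. Today's betas then carry almost no information about those of the distant past. Nevertheless $\eta=0$, and the loss is $O_p(N^{-1/2})$ once $T\ge\sqrt N$. The same holds if each asset independently redraws its loadings with a fixed monthly probability of at most $1/2$, the initial and later draws coming from one bounded, centered distribution with nonsingular covariance.

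Betas may also regress toward a common nonzero value. This adds to Assumption D a term $\mathbf 1\mathbf c_t^\top$ shared by all assets. In that case, demean the columns of $R_1$ and $R_2$ in Step 1. Every portfolio in $\mathcal P_j$ then has weights summing to zero, and the extra term cancels throughout the proofs. Theorem 2 remains valid if the eigenvalue condition in Assumption B holds for the demeaned loadings.

## 5 Conclusions and Discussions

In an exactly priced factor market, efficient portfolio selection does not require long-lived assets or stable betas. Entry, exit and idiosyncratic changes in beta can be diversified, at a cost of order $N^{-1/2}$. Arbitrary drift cannot, and it costs the familiar rate $\eta^{2/3}$ for tracking a slowly moving mean.

The results have limits. They concern rates, and we have not optimized the constants or tested the rule on data. The best window depends on $\delta$ and $\eta$, and we have not shown how to choose it adaptively. Serially dependent factors and selective delisting are not covered, and pricing errors raise a different problem (Da, Nagel and Xiu, 2024). Finally, reversion toward asset-specific values, or at factor-specific speeds, is counted here as drift. Models that specify such behavior may allow faster rates.

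## Appendix A – Proof of Theorem 1

Let $\Phi(\psi)$ be the rotation of $\mathbb R^K$ by the angle $\psi$ in the first two coordinates. Then $\|\Phi(\psi)\mathbf e_1-\mathbf e_1\|^2\le\psi^2$ and $\|\Phi(\psi)-I\|_{\rm F}^2\le2\psi^2$. Write $\mathrm{KL}$ for the Kullback–Leibler divergence.

**Lemma 1.** *Let $\mathbb P_0$ and $\mathbb P_1$ be laws of the latent variables that determine $B_{T+1}$ and the returns used by a rule $\widehat{\mathbf w}$. Under both, suppose that $\boldsymbol\mu=\mathbf e_1$, that $\Sigma_{\varepsilon,T+1}=I$, and that $\lambda_{\min}(B_{T+1}^\top B_{T+1})\ge N/2$ with probability at least $7/8$. Let $1\le m\le N/2080$ and $\psi=(104m)^{-1/2}$.*

*Suppose that a transformation of the latent variables preserves those returns and replaces $B_{T+1}$ by $B_{T+1}\Phi(\psi)^\top$. If the image $\widetilde{\mathbb P}$ of $\mathbb P_0$ satisfies $\mathrm{KL}(\widetilde{\mathbb P}\|\mathbb P_1)\le13m\psi^2$, then*

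$$\max_{k=0,1}\mathbb P_k\{\ell(\widehat{\mathbf w})\ge1/(2080m)\}\ge1/4.$$

*Proof.* Let $\mathcal A$ be the event that $\mathbf x=B_{T+1}^\top\widehat{\mathbf w}$ is nonzero and makes an angle less than $\psi/2$ with $\mathbf e_1$. The transformation fixes $\widehat{\mathbf w}$ and sends $\mathbf x$ to $\Phi(\psi)\mathbf x$. The angle between $\mathbf e_1$ and $\Phi(\psi)^\top\mathbf e_1$ is $\psi$, so $\mathcal A$ cannot hold both before and after the transformation. Hence $\mathbb P_0(\mathcal A)+\widetilde{\mathbb P}(\mathcal A)\le1$.

Since $13m\psi^2=1/8$, Pinsker's inequality gives $\mathbb P_1(\mathcal A)\le\widetilde{\mathbb P}(\mathcal A)+1/4$. So $\mathcal A$ fails with probability at least $3/8$ under $\mathbb P_0$ or $\mathbb P_1$. When it fails, (2) gives

$$s(\widehat{\mathbf w})\le\cos(\psi/2)\le1-\psi^2/10=1-1/(1040m).$$

With probability at least $7/8$, the portfolio $B_{T+1}(B_{T+1}^\top B_{T+1})^{-1}\mathbf e_1$ has Sharpe ratio at least $(1+2/N)^{-1/2}\ge1-1/N$. The claim follows because $1/N\le1/(2080m)$. ∎

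In the cohort market, the histories of the assets in $S_{T+1}$ lie within the last $2\tau$ months. Rotate their loadings, and the factors of those months, by $\Phi(\psi)$. The returns and the law of the loadings are unchanged, and the factors contribute a divergence of at most $\tau\psi^2$. The eigenvalue condition holds for large $N$ by Chebyshev's inequality. Now apply Lemma 1 with $\mathbb P_0=\mathbb P_1$ and $m=2\tau$. ∎

## Appendix B – Proof of Proposition 1

Constants in $\lesssim$ depend only on $K$ and $C_0$. Write $\sigma_K(X)$ for the $K$th singular value of $X$ and $X^+$ for its Moore–Penrose inverse. We may assume $Jh\eta\le1$. Put

$$\nu^2=1/N+h^2\eta^2,\qquad\chi_t=1+\|\mathbf f_t\|,\qquad\mathcal F_j=\mathcal H_{t_j}\vee\sigma(\mathbf f_s:s<t_j).$$

For $0\le t-s\le4h$, the number $g(s,t)$ is bounded above and away from zero. For assets listed throughout $[s,t]$,

$$B_t=g(s,t)B_s+D_{st},\qquad D_{st}=\Lambda_{st}+\Delta_{st},$$

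where $\Lambda_{st}=\sum_{s\le u<t}g(u+1,t)\Lambda_u$ and $\Delta_{st}$ is defined likewise. The terms of $\Delta_{st}$ are martingale differences. So for $\mathcal H_{s+1/2}$-measurable $Q$, the matrix $Q\Delta_{st}$ has conditional mean zero, and

$$\mathbb E(\|Q\Delta_{st}\|_{\rm F}^2\mid\mathcal H_{s+1/2})\lesssim\delta h\|Q\|_{\rm F}^2,\qquad\|Q\Lambda_{st}\|_{\rm F}\lesssim\sqrt Nh\eta\|Q\|_{\rm F}. \tag{4}$$

For such $Q$, and for $\mathcal H_t$-measurable $Q'$, it follows from (4) and Assumption C that

$$\mathbb E(\|QD_{st}\|_{\rm F}^2\mid\mathcal H_{s+1/2})\lesssim N\nu^2\|Q\|_{\rm F}^2,\qquad\mathbb E(\|Q'\boldsymbol\epsilon_t\|^2\mid\mathcal H_t)\lesssim\|Q'\|_{\rm F}^2. \tag{5}$$

By Assumption A, these facts remain true if the whole factor sequence is added to each $\sigma$-field.

### B.1 – Short samples of factors

**Lemma 2.** *Let $m\ge5K$, and let $M_1,\ldots,M_m$ be nonrandom $K\times K$ matrices with $\sigma_K(M_i)\gtrsim1$. Then $X=m^{-1/2}(M_1\mathbf f_1,\ldots,M_m\mathbf f_m)$ satisfies $\mathbb E\sigma_K(X)^{-4}\lesssim1$.*

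*Proof.* Take $l=\lfloor m/K\rfloor\ge5$ disjoint $K\times K$ submatrices of $\sqrt mX$. Their smallest singular values $\xi_1,\ldots,\xi_l$ are independent.

If $\xi_i\le x$, some column of the $i$th submatrix lies within $\sqrt Kx$ of the span of the others. Condition on the other columns, and apply Assumption A with a unit vector orthogonal to them. This gives $\mathbb P\{\xi_i\le x\}\le Cx$, and hence $\mathbb Ee^{-\xi_i^2/x^2}\le Cx$.

Since $m\sigma_K(X)^2\ge\sum_i\xi_i^2$ and $m\le2Kl$, Markov's inequality gives

$$\mathbb P\{\sigma_K(X)\le x\}\le\min\{1,e^m(Cx)^l\}\le(C'x)^5.$$

Integration completes the proof. ∎

### B.2 – The local subspaces

Let $U_j$ be a basis of $\mathcal P_j$, chosen as a function of $R_1$ and $R_2$, with $U_j^\top U_j=I/N$ and $U_3=W_3$. Put

$$A_j=U_j^\top B_{t_j},\qquad\widetilde A_j=U_j^\top B_{t_{j+1}}.$$

**Lemma 3.** *For $3\le j\le J$ there is an event $\Omega_j\in\mathcal F_j$ with $\mathbb P(\Omega_j^c)\lesssim\nu^2$, on which $\dim\mathcal P_j=K$, $A_j$ is invertible and $\|A_j\|^2\le C_0$. Moreover, $\mathbb E(\|A_j^{-1}\|^2;\Omega_j)\lesssim1$. The same holds for $\widetilde A_j$ with an event $\widetilde\Omega_j\in\mathcal F_{j+1}$.*

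*Proof.* Let $u$ be $t_j$ or $t_{j+1}$. Restrict all matrices to the assets used in Step 1, and put $M_s=B_s^\top B_s/N$. For $s\in I_{j-2}$ and $s<t\le u$,

$$B_t^\top\mathbf r_s-Ng(s,t)M_s\mathbf f_s=g(s,t)B_s^\top\boldsymbol\epsilon_s+D_{st}^\top B_s\mathbf f_s+D_{st}^\top\boldsymbol\epsilon_s,$$

$$\mathbf r_s^\top\boldsymbol\epsilon_t=\mathbf f_s^\top B_s^\top\boldsymbol\epsilon_t+\boldsymbol\epsilon_s^\top\boldsymbol\epsilon_t.$$

Both $\mathbb E\|B_s\|_{\rm F}^2$ and $\mathbb E\|\boldsymbol\epsilon_s\|^2$ are $O(N)$. By (5), there are therefore $\mathcal H$-measurable $a_{st}$ with $\mathbb Ea_{st}^2\lesssim\nu^2$ such that

$$\|N^{-1}B_t^\top\mathbf r_s-g(s,t)M_s\mathbf f_s\|+N^{-1}|\mathbf r_s^\top\boldsymbol\epsilon_t|\le a_{st}\chi_s. \tag{6}$$

From now on $s\in I_{j-2}$ and $t\in I_{j-1}$. Put

$$Y=\frac{R_1^\top R_2}{Nh},\qquad P=\frac{R_1^\top B_u}{N\sqrt h}.$$

Let $P_0$ have rows $g(s,u)(M_s\mathbf f_s)^\top/\sqrt h$, and let $F$ have columns $\mathbf f_t/\{g(t,u)\sqrt h\}$. Define

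$$e=\|Y-P_0F\|+\|P-P_0\|\|F\|,\qquad\sigma=\sigma_K(P_0)\sigma_K(F).$$

Since $g(s,u)/g(t,u)=g(s,t)$, inequality (6) yields

$$e^2\lesssim h^{-2}\sum_{s,t}(a_{st}^2+a_{su}^2)\chi_s^2\chi_t^2. \tag{7}$$

Let $\mathcal B$ be the event that $\|B_u\|^2\le C_0N$ and that fewer than $h/(5K)$ months $s$ have $\lambda_{\min}(M_s)<1/C_0$. Assumption B and Markov's inequality give $\mathbb P(\mathcal B^c)\lesssim1/N$. On $\mathcal B$, the remaining months number at least $5K$ and at least $4h/5$.

Given $\mathcal H$, the matrices $P_0$ and $F$ depend on disjoint sets of factors. Lemma 2 and the Cauchy–Schwarz inequality, applied to each set, give

$$\mathbb E(\chi_s^2\chi_t^2\sigma^{-2}\mid\mathcal H)\lesssim1\quad\text{on }\mathcal B. \tag{8}$$

Thus $\mathbb E(e^2/\sigma^2;\mathcal B)\lesssim\nu^2$. The event $\mathcal B\cap\{e<\sigma/3\}$ therefore has the required probability and measurability.

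On this event, $\sigma_K(V^\top Y)=\sigma_K(Y)\ge\sigma-e$ and $\|Y-PF\|\le e$. Hence $\sigma_K(V^\top PF)\ge\sigma/3$, and so $\sigma_K(V^\top P)\ge\sigma/(3\|F\|)$. In particular, $R_1V$ has rank $K$.

Write $R_1V/(N\sqrt h)=U_jH$. Then $\|H\|\le\|R_1\|_{\rm F}/\sqrt{Nh}$ and $V^\top P=H^\top U_j^\top B_u$. Consequently,

$$\|(U_j^\top B_u)^{-1}\|^2\le\frac{9\|F\|^2\|R_1\|_{\rm F}^2}{Nh\sigma^2}\lesssim\frac1{h^2}\sum_{s,t}\frac{\|B_s\|^2+\|\boldsymbol\epsilon_s\|^2}N\cdot\frac{\chi_s^2\chi_t^2}{\sigma^2}.$$

By (8), the expectation of the right side over $\mathcal B$ is bounded. ∎

### B.3 – One link

Fix $4\le j\le J$. Call a matrix a *small increment* if it is a sum $X'+X''$ of $\mathcal F_{j+1}$-measurable matrices with

$$\mathbb E(X'|\mathcal F_j)=0,\qquad\mathbb E\|X'\|_{\rm F}^2\lesssim\frac{1/h+\delta h}N,\qquad\mathbb E\|X''\|\lesssim h\eta+\nu^2.$$

Let $G$ have columns $g(t_j,t)\mathbf f_t/\sqrt h$, $t\in I_j$. For a matrix $Q$ with $K$ rows, supported on assets listed throughout $I_j$, let $Z(Q)$ have columns $Q(D_{t_jt}\mathbf f_t+\boldsymbol\epsilon_t)/\sqrt h$. Then

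$$h^{-1/2}(Q\mathbf r_t)_{t\in I_j}=QB_{t_j}G+Z(Q). \tag{9}$$

**Lemma 4.** *If $Q$ is $\mathcal F_j$-measurable and $\mathbb E\|Q\|_{\rm F}^2\lesssim1/N$, then $Z(Q)G^+$ is a small increment, and*

$$\mathbb E\{\|Z(Q)\|_{\rm F}^2(1+\|G^+\|^2)\}\lesssim\nu^2.$$

*Proof.* Condition on $\mathcal F_j$ and all the factors. By (5), the conditional mean of $\|Z(Q)\|_{\rm F}^2$ is at most $CN\nu^2\|Q\|_{\rm F}^2h^{-1}\sum_t\chi_t^2$. The factors in $I_j$ are independent of $Q$, and $\mathbb E\|G^+\|^4\lesssim1$ by Lemma 2. The displayed bound follows from the Cauchy–Schwarz inequality.

Let $\mathbf q_t^\top$ be the rows of $G^+/\sqrt h$, and put $\kappa=\|G\|_{\rm F}\|G^+\|_{\rm F}$. Then

$$\sum_t\|\mathbf q_t\|^2=\|G^+\|_{\rm F}^2/h,\qquad\sum_t\|\mathbf f_t\|\|\mathbf q_t\|\lesssim\kappa,\qquad\mathbb E\kappa^2\lesssim1.$$

Now write

$$Z(Q)G^+=\sum_tQ\boldsymbol\epsilon_t\mathbf q_t^\top+\sum_tQ\Delta_{t_jt}\mathbf f_t\mathbf q_t^\top+\sum_tQ\Lambda_{t_jt}\mathbf f_t\mathbf q_t^\top.$$

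Under the same conditioning, the first two sums have mean zero. The first has orthogonal terms, so its second moment is at most $C\|Q\|_{\rm F}^2\|G^+\|_{\rm F}^2/h$. By (4) and Minkowski's inequality, the second moment of the second is at most $C\delta h\|Q\|_{\rm F}^2\kappa^2$. The third has norm at most $C\sqrt Nh\eta\|Q\|_{\rm F}\kappa$. Taking expectations proves the claim. ∎

Let $Q_0=\widetilde A_{j-1}^{-1}U_{j-1}^\top$ on $\widetilde\Omega_{j-1}$ and $Q_1=A_j^{-1}U_j^\top$ on $\Omega_j$. Set each to zero off its event. By Lemma 3, both satisfy the hypotheses of Lemma 4. Put

$$Z_0=Z(Q_0),\qquad Z_1=Z(Q_1),\qquad\Psi=Q_1D_{t_jt_{j+1}}/g(t_j,t_{j+1}).$$

By (4) and (5), $\Psi$ is a small increment and $\mathbb E\|\Psi\|^2\lesssim\nu^2$. By Lemmas 3 and 4, the event

$$\mathcal E_j=\widetilde\Omega_{j-1}\cap\Omega_j\cap\{\|Z_1\|\|G^+\|\le1/2\}$$

fails with probability $O(\nu^2)$.

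On $\mathcal E_j$, (9) shows that the scaled return matrices of $U_{j-1}$ and $U_j$ over $I_j$ are $\widetilde A_{j-1}(G+Z_0)$ and $A_j(G+Z_1)$. The latter has full row rank. Writing $W_j=U_jL_j^\top$, the solution of Step 2 is therefore

$$L_j=L_{j-1}\widetilde A_{j-1}(G+Z_0)(G+Z_1)^+A_j^{-1}.$$

Also, $\widetilde A_j=g(t_j,t_{j+1})A_j(I+\Psi)$ and $\Gamma_j=L_j\widetilde A_j/g(t_4,t_{j+1})$. Hence

$$\Gamma_j=\Gamma_{j-1}(I+\Xi_j),\qquad I+\Xi_j:=\{I+(Z_0-Z_1)(G+Z_1)^+\}(I+\Psi). \tag{10}$$

Matrices $X$ and $X'$ of the same size and rank satisfy $\|X^+-X'^+\|\le2\|X^+\|\|X'^+\|\|X-X'\|$ (Wedin, 1973). On $\mathcal E_j$ we have $\|(G+Z_1)^+\|\le2\|G^+\|$, so

$$\|\Xi_j-(Z_0-Z_1)G^+-\Psi\|\lesssim(\|Z_0\|^2+\|Z_1\|^2)\|G^+\|^2+\|\Psi\|^2.$$

The right side has mean $O(\nu^2)$. Off $\mathcal E_j$, define $\Xi_j=(Z_0-Z_1)G^++\Psi$. Then $\Xi_j$ is a small increment.

### B.4 – The whole chain

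Define $\Pi_3=I$ and $\Pi_j=\Pi_{j-1}(I+\Xi_j)$. The event $\mathcal E=\widetilde\Omega_J\cap\bigcap_{j=4}^J\mathcal E_j$ fails with probability $O(J\nu^2)$. On it, (10) gives $\Gamma_j=\Gamma_3\Pi_j$, and $\Gamma_3=\widetilde A_3$ is invertible.

Let $j_0$ be the first $j$ with $\|\Pi_j-I\|>1/2$, or $J$ if there is none. Then

$$\Pi_{j\wedge j_0}-I=\sum_{i=4}^j\mathbf 1\{i\le j_0\}\Pi_{i-1}\Xi_i.$$

The coefficient of $\Xi_i$ is $\mathcal F_i$-measurable and has norm at most $3/2$. Apply Doob's $L^2$ inequality to the centered parts of the $\Xi_i$, and the triangle inequality to the remaining parts. This gives

$$\mathbb E\min\Big\{\frac12,\max_j\|\Pi_j-I\|\Big\}\lesssim\Big\{\frac JN\Big(\frac1h+\delta h\Big)\Big\}^{1/2}+J(h\eta+\nu^2). \tag{11}$$

Since $J\nu^2\le J/N+Jh\eta$, the proposition follows. ∎

## Appendix C – Proof of Theorem 2

It suffices to show that, for each $\lambda\ge1$, the loss is $O(\lambda^8/n)$ with probability at least $1-C/\lambda$. The loss is bounded, so we may assume $\lambda^4\le c\sqrt n$ for a small constant $c$. Then $n$ is large, $J\ge6$, and the track record has $(J-3)h\ge n/4$ months.

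### C.1 – The choice of blocks

Because $n\le n_*$ and $\tau\ge20K$, the choice (3) satisfies $h\le\tau/4$ and $\delta h\le5K$. Also $h\ge n/(8\sqrt N)$, so

$$\frac J{Nh}\le\frac{64}n,\qquad\frac{J\delta h}N\le\frac1n,\qquad\frac JN\le\frac8{\sqrt n},\qquad Jh\eta\le\frac1{\sqrt n},\qquad\nu^2\le\frac2n.$$

Thus $\mathbb P(\mathcal E^c)$ and the right side of (11) are $O(n^{-1/2})$.

### C.2 – The track record

For $4\le j\le J$, define

$$\omega_j=\|\Gamma_3\|\big/\|\Gamma_3\Pi_{j-1}\widetilde A_{j-1}^{-1}\|$$

on the event $\widetilde\Omega_3\cap\widetilde\Omega_{j-1}\cap\{\|\Pi_{j-1}-I\|\le1/2\}$, and put $\omega_j=0$ elsewhere. Then $\omega_j$ is $\mathcal F_j$-measurable, and on that event

$$\frac2{3\|\widetilde A_{j-1}^{-1}\|}\le\omega_j\le2\|\widetilde A_{j-1}\|\le2\sqrt{C_0}. \tag{12}$$

For $t\in I_j$, put $v_t=\omega_jg(t_j,t)$ and $\mathbf d_t=Q_0(D_{t_jt}\mathbf f_t+\boldsymbol\epsilon_t)$, using the matrix $Q_0$ of block $j$. On $\mathcal E$,

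$$W_{j-1}^\top=g(t_4,t_j)\Gamma_3\Pi_{j-1}\widetilde A_{j-1}^{-1}U_{j-1}^\top. \tag{13}$$

If in addition $\max_j\|\Pi_j-I\|\le1/2$, it follows that

$$\mathbf y_t=\frac{\sqrt N}{\|\Gamma_3\|}\Gamma_3\mathbf z_t,\qquad\mathbf z_t=\Pi_{j-1}(v_t\mathbf f_t+\omega_j\mathbf d_t).$$

Write $\langle\cdot\rangle$ for the average over the track record, and let $M=I+\boldsymbol\mu\boldsymbol\mu^\top$. The weight $v_t$ is bounded and is determined by $\mathcal H$ and the factors before month $t$. So $v_t(\mathbf f_t-\boldsymbol\mu)$ and $v_t^2(\mathbf f_t\mathbf f_t^\top-M)$ are martingale differences with bounded second moments. Lemma 4 gives $\mathbb E\langle\|\mathbf d\|^2\rangle\lesssim1/n$.

Combine these facts with Lemma 3, (11) and Markov's inequality. With probability at least $1-C/\lambda$, the event $\mathcal E$ holds and each of the following is at most $\lambda$:

$$\sqrt n\max_j\|\Pi_j-I\|,\qquad\sqrt n\|\langle v(\mathbf f-\boldsymbol\mu)\rangle\|,\qquad\sqrt n\|\langle v^2(\mathbf f\mathbf f^\top-M)\rangle\|,$$

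$$\langle\|\mathbf f\|^2\rangle,\qquad n\langle\|\mathbf d\|^2\rangle,\qquad\frac1{J-3}\sum_{j=4}^J\|\widetilde A_{j-1}^{-1}\|,\qquad\|\widetilde A_J^{-1}\|.$$

We work on this event. By (12) and Jensen's inequality, $\langle v\rangle\gtrsim1/\lambda$ and $\langle v^2\rangle\gtrsim1/\lambda^2$. Also $\langle\|\mathbf z-v\mathbf f\|^2\rangle\lesssim\lambda^3/n$. The Cauchy–Schwarz inequality now gives

$$\Big\|\frac{\langle\mathbf z\rangle}{\langle v\rangle}-\boldsymbol\mu\Big\|+\Big\|\frac{\langle\mathbf z\mathbf z^\top\rangle}{\langle v^2\rangle}-M\Big\|\lesssim\frac{\lambda^4}{\sqrt n}.$$

We have $M\succeq I$ and $M^{-1}\boldsymbol\mu=\boldsymbol\mu/(1+\|\boldsymbol\mu\|^2)$. For small $c$, the vector $\langle\mathbf z\mathbf z^\top\rangle^{-1}\langle\mathbf z\rangle$ therefore exists and is a positive multiple of a vector $\mathbf b$ with $\|\mathbf b-\boldsymbol\mu\|\lesssim\lambda^4/\sqrt n$.

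### C.3 – The Sharpe ratio

The portfolio $\widehat{\mathbf w}_n$ is a positive multiple of $\mathbf w=W_J(\Gamma_3^\top)^{-1}\mathbf b/g(t_4,T+1)$. The exposure of $\mathbf w$ is

$$\mathbf x=B_{T+1}^\top\mathbf w=\Pi_J^\top\mathbf b.$$

Hence $\|\mathbf x-\boldsymbol\mu\|\lesssim\lambda^4/\sqrt n$. Since $\|\boldsymbol\mu\|\ge1/C_0$, the angle $\vartheta$ between $\mathbf x$ and $\boldsymbol\mu$ obeys the same bound.

Because $\mathbf w\in\mathcal P_J$, we have $\mathbf w=U_J(\widetilde A_J^\top)^{-1}\mathbf x$, and so $\|\mathbf w\|\le\lambda\|\mathbf x\|/\sqrt N$. By (2) and $n\le N$,

$$s(\widehat{\mathbf w}_n)\ge\frac{\|\boldsymbol\mu\|\cos\vartheta}{(1+C_0\lambda^2/N)^{1/2}}\ge\|\boldsymbol\mu\|-\frac{C\lambda^8}n.$$

As $s(\mathbf w_{\rm mv})\le\|\boldsymbol\mu\|$, the proof is complete. ∎

## Appendix D – Proof of Theorem 3

Throughout, the factors are i.i.d. $\mathcal N(\mathbf e_1,I)$. Unless stated otherwise, there are $N$ permanently listed assets and the idiosyncratic shocks are independent standard normal variables. Gaussian loadings satisfy Assumption B and the eigenvalue condition of Lemma 1, by Chebyshev's inequality.

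Suppose first that $n_*\le N/2080$. Then $m=n_*$ equals $T$, $\sqrt{N/\delta}$, $\tau\sqrt N$ or $\eta^{-2/3}$. In each case we verify the hypothesis of Lemma 1, with $\psi=(104m)^{-1/2}$.

**Case 1: $m=T$.** Take constant standard Gaussian loadings and $\mathbb P_0=\mathbb P_1$. Rotate all loadings and $\mathbf f_1,\ldots,\mathbf f_T$ by $\Phi(\psi)$. The divergence is at most $T\psi^2/2$.

In the other three cases we rotate gradually. Put

$$\varphi_t=\psi\max\{0,\,1-(T+1-t)/m\}\quad(t\le T+1),$$

and $\varphi_t=\psi$ for $t>T+1$. Let $\Phi_t=\Phi(\varphi_t)$. The increments of $\varphi_t$ are nonnegative, are at most $\psi/m$, and sum to at most $\psi$. We replace $\mathbf f_t$ by $\Phi_t\mathbf f_t$ for $t\le T$. This contributes at most $\sum_{t\le T}\varphi_t^2/2\le m\psi^2/2$ to the divergence.

**Case 2: $m=\sqrt{N/\delta}$.** Let the entries of $B_t$ be independent, stationary, standard Gaussian autoregressions with coefficient $\rho=e^{-\delta}$. Assumption D holds because $1-\rho^2\le2\delta$. Take $\mathbb P_0=\mathbb P_1$.

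Replace $B_t$ by $\widetilde B_t=B_t\Phi_t^\top$, which preserves the returns. The law of the initial loadings is unchanged. Given the past, $\widetilde B_{t+1}$ is Gaussian with mean $\rho\widetilde B_t\Phi_t\Phi_{t+1}^\top$ and independent entries of variance $1-\rho^2$. By the chain rule, the loadings contribute

$$\sum_{t\le T}\frac{\rho^2N\|\Phi_t\Phi_{t+1}^\top-I\|_{\rm F}^2}{2(1-\rho^2)}\le\frac N{2\delta}\sum_{t\le T}(\varphi_{t+1}-\varphi_t)^2. \tag{14}$$

This is at most $N\psi^2/(2\delta m)=m\psi^2/2$.

**Case 3: $m=\tau\sqrt N$.** Take the cohort market and $\mathbb P_0=\mathbb P_1$. Each month has $2N$ listed assets, and every interval of at most $\tau$ months lies within the life of some cohort.

Let $u_i\le T+1$ be the last month in which asset $i$ is listed. Replace $\boldsymbol\beta_i$ by $\Phi_{u_i}\boldsymbol\beta_i$, and replace $\varepsilon_{it}$ by

$$\varepsilon_{it}+\boldsymbol\beta_i^\top(I-\Phi_{u_i}^\top\Phi_t)\mathbf f_t.$$

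The returns are preserved, and every loading in $S_{T+1}$ is rotated by $\Phi(\psi)$. The law of the loadings is unchanged.

Given the loadings and factors, each shock is shifted by an amount whose mean square is at most $3(\varphi_{u_i}-\varphi_t)^2$. Here we used $\mathbb E(f_{1t}^2+f_{2t}^2)=3$. Since $t\le u_i\le t+2\tau$, the shocks contribute at most

$$3N\sum_{t\le T}(\varphi_{t+2\tau}-\varphi_t)^2\le3N\cdot\frac{2\tau\psi}m\cdot2\tau\psi=12m\psi^2.$$

**Case 4: $m=\eta^{-2/3}$.** Fix $B$ with $B^\top B=NI$. Let $B_t=B$ under $\mathbb P_0$ and $B_t=B\Phi_t^\top$ under $\mathbb P_1$. The second market belongs to $\mathcal M$ because

$$\|B_{t+1}-B_t\|_{\rm F}^2\le2N\psi^2/m^2\le2N\eta^2.$$

Replacing $B_t$ by $B_t\Phi_t^\top$ preserves the returns. The image of $\mathbb P_0$ differs from $\mathbb P_1$ only in the law of the factors.

In all four cases the divergence is at most $13m\psi^2$, and Lemma 1 gives the claim.

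**Case 5: $n_*>N/2080$.** It suffices to prove a loss of order $1/N$. Take two groups of $N$ assets, each with the same constant loading matrix $B$, where $B^\top B=NI$. An $\mathcal H_{T+1}$-measurable fair coin, independent of the past, gives one group idiosyncratic variance $1$ and the other variance $2$ in month $T+1$.

For any $\mathbf w$, at least one outcome of the coin gives

$$\mathbf w^\top\Sigma_{\varepsilon,T+1}\mathbf w\ge\tfrac32\|\mathbf w\|^2\ge\frac{3\|\mathbf x\|^2}{4N}.$$

So $s(\widehat{\mathbf w})\le\{1+3/(4N)\}^{-1/2}$ with probability at least $1/2$. On the other hand, holding $2B\mathbf e_1/(3N)$ in the low-variance group and $B\mathbf e_1/(3N)$ in the other gives the Sharpe ratio $\{1+2/(3N)\}^{-1/2}$. The difference is at least $1/(60N)$. ∎

## Appendix E – Proofs of Corollaries 4 and 5

**Corollary 4.** Using $k_{\max}$ in (3) changes only the constants in Appendices B and C. In the notation of Lemma 3,

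$$\sigma_{K+1}(Y)\le e,\qquad\sigma_K(Y)\ge\sigma-e.$$

By (7), $e=O_p(\nu)=O_p(n^{-1/2})$. By (8), $1/\sigma=O_p(1)$. So the estimated number of factors equals $K$ with probability tending to one, and the proof of Theorem 2 applies. ∎

**Corollary 5.** Suppose $T/N\to0$, and take $h=5K$ and $J=\lfloor T/h\rfloor$. For $t\in I_j$, $4\le j\le J$, set $\widehat{\mathbf f}_t=W_{j-1}^\top\mathbf r_t/g(t_4,t)$. Set $\widehat{\mathbf f}_t=\mathbf 0$ in the fewer than $4h$ earlier months. By (13), on $\mathcal E$,

$$\Gamma_3^{-1}\widehat{\mathbf f}_t=\Pi_{j-1}\{\mathbf f_t+\mathbf d_t/g(t_j,t)\}.$$

We have $\mathbb P(\mathcal E)\to1$, $\max_j\|\Pi_j-I\|\to_p0$ by (11), and $\mathbb E\langle\|\mathbf d\|^2\rangle\lesssim1/N$. This proves the first claim.

For the converse, take the autoregressive market $\mathbb P$ of Case 2. Now let $\Phi_t$ rotate the second and third coordinates by the angle $2\pi t/T$. The map $(B_t,\mathbf f_t)\mapsto(B_t\Phi_t^\top,\Phi_t\mathbf f_t)$ preserves the returns and the law of the factors. By (14), its image satisfies $\mathrm{KL}(\widetilde{\mathbb P}\|\mathbb P)\le2\pi^2N/(\delta T)$, which is bounded. Every event $\mathcal A$ satisfies

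$$\widetilde{\mathbb P}(\mathcal A)\log\{1/\mathbb P(\mathcal A)\}\le\mathrm{KL}(\widetilde{\mathbb P}\|\mathbb P)+\log2.$$

So estimates that are consistent under $\mathbb P$ are also consistent under $\widetilde{\mathbb P}$. Under $\mathbb P$, they then approximate both $(\mathbf f_t)$ and $(\Phi_t\mathbf f_t)$, each up to one matrix.

It follows that the $(K+1)$th eigenvalue of the sample second-moment matrix of the stacked vectors $(\mathbf f_t,\Phi_t\mathbf f_t)\in\mathbb R^{2K}$ tends to zero in probability. But the rotations average to zero on their plane. By Chebyshev's inequality, that matrix therefore converges in probability to a matrix of rank $K+2$, a contradiction. ∎
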